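# A Short Proof of Cost Convergence for Free Final Time Transfer to Shrinking Terminal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Mohamed, Abhijeet, Sharma, Goyal and Chakravorty on discrete-time nonlinear control. Suppose the stage cost is positive definite and bounded away from zero outside each terminal set, and the infinite horizon optimal cost is continuous at the origin. Then the optimal cost of a free final time transfer to the terminal set converges to the infinite horizon cost as the set shrinks to the origin. The proof rests on one identity, needs no optimal control to exist, and gives a sharp error bound independent of the initial state. An example shows that the shrinking of the sets, which the original proof uses without listing it as an assumption, cannot be dropped. We also treat the discounted problem with a terminal constraint, on sets where the undiscounted cost is bounded and for a fixed discount factor close enough to one.

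**Keywords:** Nonlinear control, Infinite horizon optimal control, Free final time

## I. Introduction

An infinite horizon optimal control problem can be approximated by steering the state into a small set around the origin and leaving the arrival time free. Mohamed et al. [1] justify this for systems that need not be linearly controllable. Their main theorem [1, Thm. 1] says that the approximate cost converges to the infinite horizon cost as the terminal set shrinks, provided the latter cost is continuous at the origin. It extends the linearly controllable case [2] and is used for spacecraft problems in [3].

The only proof of this theorem that we know is the one in [1]. It introduces an auxiliary fixed horizon problem, argues by contradiction that its solutions reach the terminal set, and identifies the first such horizon with the optimal free time. It then inserts the optimal control of each problem into the other and takes two limits.

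Closely related results exist in other settings. In continuous time, with compact control sets and locally Lipschitz data, Motta and Sartori [4, Sec. 3.2] and Yegorov, Dower and Grüne [5, Sec. 3] prove convergence of exit-time costs for shrinking targets. In discrete time, Bertsekas [6, Prop. 5] cuts a nearly optimal trajectory close to the target and appends a cheap tail. Granzotto et al. [7, proof of Thm. 3] bound a truncation error by the cost-to-go of the last state. Our two ingredients are standard: Bellman's principle of optimality [8], and the fact that a trajectory staying away from the target has infinite cost (see [4, Prop. 2.3], [6, Sec. IV-A] and [2, Sec. III-A]).

Our contribution is to reduce the theorem of [1] to these two facts. They show that the exact and approximate costs are infima over the *same* set, with objectives that differ only in the terminal term. Section II sets up the problems, and Section III contains the complete proof. Section IV treats discounting. Section V shows that two conditions left implicit in [1] are needed.

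## II. Problem Formulation

Consider the system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathcal X\subset\mathbb R^n,\quad u_k\in\mathcal U\subset\mathbb R^p, \tag{1}$$

with equilibrium $f(0,0)=0$ and stage cost $c:\mathcal X\times\mathcal U\to[0,\infty)$. The infinite horizon optimal control problem is

$$J^*_\infty(x)=\inf_{\{u_k\}}\ \sum_{k=0}^{\infty}c(x_k,u_k),\qquad x_0=x. \tag{IH-OCP}$$

Let $\phi$ be a continuous terminal cost with $\phi(0)=0$ and $\phi>0$ elsewhere. For $M>0$, the terminal set is $\Omega_M=\{x\in\mathcal X:\phi(x)\le M\}$. A *transfer* from $x$ is a finite time $T\ge0$ together with controls $u_0,\dots,u_{T-1}$ that take $x_0=x$ to some $x_T\in\Omega_M$. Write $\mathcal T_M(x)$ for the set of transfers. The alternate construction of [1] is

$$J^M_\infty(x)=\inf_{\mathcal T_M(x)}\Big[\sum_{k=0}^{T-1}c(x_k,u_k)+\max(\phi(x_T),M)\Big]. \tag{AC-OCP}$$

We use infima, with $\inf\emptyset=\infty$. They agree with the minima in [1] whenever those exist.

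## III. Convergence to the Infinite Horizon Optimal Cost

The three assumptions of [1] are as follows.

**Assumption 1 (A1).** The stage cost and its gradient vanish at $(0,0)$, and $c>0$ elsewhere.

**Assumption 2 (A2).** Every state can be steered in finite time into every subset of $\mathcal X$ that contains the origin.

**Assumption 3 (A3).** For each level $M$ considered, there is $\delta=\delta(M)>0$ such that $c(x,u)>\delta$ for all $x\notin\Omega_M$ and all $u$. In addition, some policy $\pi$ keeps $\Omega_M$ invariant, with $c(x,\pi(x))\le\delta$ on $\Omega_M$.

Positivity of $\delta$ is used in [1], and it is forced by A1 whenever $\Omega_M\ne\{0\}$. A1 also gives $J^*_\infty(0)=0$. We say that the terminal sets *shrink to the origin* if

$$\sup_{x\in\Omega_M}\|x\|\to0\quad\text{as }M\to0. \tag{S}$$

**Remark 1.** The proof in [1] relies on this shrinking to conclude that the terminal states tend to zero. Property (S) holds for every positive definite quadratic $\phi$. It also holds whenever some $\Omega_M$ is compact, since $\phi$ is then bounded away from zero on $\Omega_M\cap\{\|x\|\ge r\}$ for each $r>0$. We state it explicitly because it does not follow from A1–A3, and the theorem is false without it (Section V-A).

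### A. The Infinite Horizon Problem as a Transfer Problem

We first write IH-OCP as an infimum over the feasible set of AC-OCP.

**Lemma 1.** *Under A3, for every $x\in\mathcal X$,*

$$J^*_\infty(x)=\inf_{\mathcal T_M(x)}\Big[\sum_{k=0}^{T-1}c(x_k,u_k)+J^*_\infty(x_T)\Big]. \tag{2}$$

*Proof.* A trajectory that never meets $\Omega_M$ pays more than $\delta$ at every step. Its cost is infinite, so it can be left out of IH-OCP. The remaining trajectories are exactly those made of a transfer followed by an arbitrary trajectory from $x_T$. Taking the infimum over the second part first gives (2). ∎

### B. The Convergence Theorem

Put $\omega(M)=\sup_{y\in\Omega_M}J^*_\infty(y)$.

**Theorem 1.** *Under A1 and A3, for every $x\in\mathcal X$,*

$$J^M_\infty(x)-M\ \le\ J^*_\infty(x)\ \le\ J^M_\infty(x)-M+\omega(M). \tag{3}$$

*If also (S) holds and $J^*_\infty$ is continuous at the origin, then*

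$$\lim_{M\to0}J^M_\infty(x)=J^*_\infty(x).$$

*Proof.* Every transfer has $\max(\phi(x_T),M)=M$. So $J^M_\infty(x)-M$ is the infimum in (2) with the term $J^*_\infty(x_T)$ deleted. That term lies in $[0,\omega(M)]$, which gives (3). Continuity at the origin, $J^*_\infty(0)=0$ and (S) give $\omega(M)\to0$. ∎

In words, AC-OCP charges the flat amount $M$ on arrival in place of the true cost-to-go, and on a small terminal set both charges are small.

### C. Discussion

*a) What has been removed?* The proof has no fixed horizon problem, optimal transfer time, case distinction or limit of terminal states. It never selects an optimal or nearly optimal control. The two opposite comparisons in [1] become the single identity (2), and no result of [1]–[8] is invoked.

*b) Which assumptions are used?* The bound (3) uses only $c\ge0$ and the lower bound in A3. The invariant policy $\pi$ and the regularity of $f$ and $c$ play no role. Controllability serves only to make the costs finite. Once $\omega(M)<\infty$, (3) shows that the two costs are finite at the same states, and A2 makes $J^M_\infty$ finite everywhere.

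*c) What is gained?* With A2 added to the hypotheses of Theorem 1, the convergence is uniform on all of $\mathcal X$, with error at most $\max(M,\omega(M))$. Neither side of (3) can be improved by a constant. Indeed, $J^M_\infty=M$ on $\Omega_M$, so the left inequality is an equality at the origin, and the right one becomes an equality on taking the supremum over $\Omega_M$.

*d) What if only the terminal states are known to converge?* One could replace (S) by the statement that [1] draws from it, namely that the end points $\tilde x_T$ of optimal transfers from $x$ tend to zero. This case is covered too. Evaluating (2) at those transfers gives (3) with $J^*_\infty(\tilde x_T)$ in place of $\omega(M)$, and the limit follows as before.

## IV. Convergence to the Discounted Infinite Horizon Optimal Cost

For $\beta\in(0,1)$, define

$$J^*_\beta(x)=\inf_{\{u_k\}}\sum_{k=0}^\infty\beta^kc(x_k,u_k), \tag{D-IHOCP}$$

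$$J^M_\beta(x)=\inf_{\mathcal T_M(x)}\Big[\sum_{k=0}^{T-1}\beta^kc(x_k,u_k)+\beta^TM\Big]. \tag{D-ACOCP}$$

A trajectory that avoids $\Omega_M$ may now have finite cost, so the first step of Lemma 1 needs a replacement. We take $\beta$ close to one, as in [1, Lemma 4] and in the stability analysis of Postoyan et al. [9]. In order to let $M\to0$, the choice of $\beta$ must not depend on $M$. Below, $J^*_\infty$ and $\omega$ still refer to the undiscounted problem.

**Theorem 2.** *Let A1, A3 and (S) hold, and let $J^*_\infty$ be continuous at the origin and bounded on a set $\Omega^0\subset\mathcal X$. Then for every $\beta<1$ close enough to one, all $x\in\Omega^0$ and all $M$,*

$$|J^M_\beta(x)-J^*_\beta(x)|\le\max(M,\omega(M)).$$

*In particular, for each such $\beta$, $J^M_\beta\to J^*_\beta$ uniformly on $\Omega^0$ as $M\to0$.*

*Proof.* Fix $M_0$ with $\omega(M_0)<\infty$. Take $\beta$ so close to one that

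$$K:=\frac{\beta\,\delta(M_0)}{1-\beta}>J^*_\infty(y)\quad\text{for all }y\in\Omega^0\cup\Omega_{M_0}.$$

Let $x\in\Omega^0$. Since $J^*_\beta(x)\le J^*_\infty(x)<K$, only trajectories of discounted cost below $K$ matter in D-IHOCP. Each of them visits $\Omega_{M_0}$, as otherwise it would cost at least $\delta(M_0)/(1-\beta)>K$.

At any visit time $N$, we may replace the tail by a trajectory of undiscounted cost below $K$. The new tail meets $\Omega_M$ by A3, and it contributes less than $\beta^NK$ to the discounted cost. If there is a last visit, make the replacement there. The old tail cost at least $\sum_{k>N}\beta^k\delta(M_0)=\beta^NK$, so the total does not increase. If there is no last visit, choose $N$ to make $\beta^NK$ as small as desired.

Hence D-IHOCP may be restricted to trajectories that meet $\Omega_M$. Splitting them as in Lemma 1 gives

$$J^*_\beta(x)=\inf_{\mathcal T_M(x)}\Big[\sum_{k=0}^{T-1}\beta^kc(x_k,u_k)+\beta^TJ^*_\beta(x_T)\Big].$$

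Since $0\le J^*_\beta(x_T)\le\omega(M)$, this objective differs from that of D-ACOCP by at most $\max(M,\omega(M))$. ∎

**Remark 2.** Theorem 2 is narrower than the discounted statement printed as [1, Thm. 2]. That statement names no condition on continuity or on $\beta$, and its transfer problem omits the constraint $x_T\in\Omega_M$. Section V-B shows that without this constraint the conclusion can fail for every $\beta$. We make no claim for small $\beta$.

## V. Examples

Both examples have $\mathcal X=\mathcal U=\mathbb R$ and $f(x,u)=x+u$, so A2 holds with $u=-x$. Neither is used in the proofs above.

### A. The Shrinking Property Cannot Be Dropped

Let

$$\phi(x)=\frac{x^2}{1+x^4},\qquad c(x,u)=\phi(x)+(x-1)^2u^2+\min(u,0)^2 .$$

The cost is $C^1$ and satisfies A1. A3 holds with $\pi=0$ and $\delta=M$. Since $0\le J^*_\infty(x)\le c(x,-x)$, the optimal cost is continuous at the origin. Only (S) fails, because each $\Omega_M$ contains all large $x$.

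Start at $x_0=1$, and let $M<1/2=\phi(1)$. Every transfer has running cost at least $1/2$, and a single large positive step achieves this. Thus

$$J^M_\infty(1)=\tfrac12+M\ \longrightarrow\ \tfrac12 .$$

We show that $J^*_\infty(1)\ge\frac12+\frac4{17}$. For $x\ge2$,

$$\phi(x)(x-1)^2=\frac{(1-1/x)^2}{1+x^{-4}}\ge\frac4{17},$$

so the arithmetic–geometric mean inequality gives

$$c(x,u)\ge2\sqrt{4/17}\,|u|\ge|u|/2\qquad(x\ge2). \tag{4}$$

It follows that no trajectory of finite cost stays in $[2,\infty)$ from some time on. By (4), such a trajectory would converge to a finite limit, at which $\phi>0$, and its cost would be infinite.

Now suppose a trajectory from $1$ costs less than $\frac12+\frac4{17}$. The term $\phi(x_0)$ already contributes $\frac12$, so $u_k>-\frac12$ for all $k$. Also $\phi\ge\frac4{17}$ on $[\frac12,2]$, so no $x_k$ with $k\ge1$ lies in that interval. By induction $x_k>2$ for all $k\ge1$, which we have just excluded.

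The gap is not caused by a lack of minimizers. The AC-OCP minimum above is attained. For IH-OCP, a trajectory of cost at most $C$ has $u_k\ge-\sqrt C$. It also has $x_k\le2+2C$, by (4) applied until it leaves $[2,\infty)$. A minimizing sequence therefore has a subsequence that converges at every $k$, and the limit is optimal by Fatou's lemma.

### B. The Discounted Problem Needs the Terminal Constraint

Let $c(x,u)=x^2+u^2$ and $\phi(x)=x^2/2$. Then A1 and (S) hold, A3 holds with $\pi=0$ and $\delta=2M$, and $J^*_\infty(x)\le2x^2$.

Suppose the constraint $x_T\in\Omega_M$ is dropped and the terminal cost is $\beta^T\max(\phi(x_T),M)$. From $x_0=1$, the choice $T=1$, $u_0=0$ costs $1+\beta/2$ for every $M\le1/2$. However, for every $\beta\in(0,1)$,

$$J^*_\beta(1)\ge1+\min_u\big[u^2+\beta(1+u)^2\big]=1+\frac{\beta}{1+\beta}>1+\frac\beta2 .$$

So the unconstrained costs do not converge to $J^*_\beta(1)$.

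## VI. Conclusions

When the stage cost is nonnegative and bounded away from zero outside the terminal set, the infinite horizon problem is itself a free final time transfer problem, with the true cost-to-go as its terminal cost. For terminal sets that shrink to the origin and an optimal cost continuous there, the convergence theorem of [1] follows by comparing two terminal costs, and it comes with a sharp uniform error bound. The same comparison handles the constrained discounted problem on sets of bounded undiscounted cost, for discount factors close enough to one.
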